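\documentclass[journal,onecolumn]{IEEEtran}
\usepackage{cite,amsmath,amsthm,amssymb}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}{Definition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{example}{Example}

\DeclareMathOperator{\SI}{SI}
\DeclareMathOperator{\II}{I}
\DeclareMathOperator{\HH}{H}
\DeclareMathOperator{\tr}{tr}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\tle}{\trianglelefteq}
\newcommand{\RG}{R_{\mathrm{G}}}
\newcommand{\dn}{^{\downarrow}}

\begin{document}

\title{The Communication Cost of Shared Information\\ for a Gaussian Markov Chain on a Tree}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
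The shared information of a Markov chain on a tree is the least mutual information across an edge. It is the largest rate of a secret key that the terminals can generate when public communication is free. For Gaussian sources, we study the least total rate of interactive communication needed for each smaller key rate, and give a formula with one signal-to-noise ratio per terminal. The formula is exact at all key rates for every chain, for every tree in which at most one vertex has three or more nonleaf neighbors, and for trees of any shape with suitably weak correlations. It is exact also for any three terminals of any tree, with the others as helpers. In all remaining cases it is within a factor smaller than two of the optimum. The proofs rest on a coding theorem for exchanging local functions on an arbitrary Markov chain on a tree, and on a Gaussian extremal inequality for the transcripts of multiterminal protocols.
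\end{abstract}

\section{Introduction}
\IEEEPARstart{C}{onsider} $m\ge2$ terminals placed at the vertices of a tree with edge set $\cE$. Terminal $v$ observes independent and identically distributed (i.i.d.) copies of a random variable (rv) $X_v$, and $X_1,\ldots,X_m$ form a Markov chain on the tree (MCT). The terminals communicate in public and seek a common key that the communication does not reveal. The best key rate is the \emph{shared information} of the rvs \cite{cn,chan-mmi}, which for an MCT is
\begin{equation}\label{eq:si}
\SI(X_1,\ldots,X_m)=\min_{(i,j)\in\cE}\II(X_i\wedge X_j).
\end{equation}
This formula is due to Csisz\'ar and Narayan \cite{cn}. Bhattacharya and Narayan \cite{bn}, whose paper is our starting point, derived it directly from the global Markov property of an MCT. It gives the secret key capacity of a Gaussian MCT as well \cite{nn,vk}.

Formula \eqref{eq:si} sets no price on communication, and a Gaussian source needs an unbounded communication rate to approach it. Under a finite budget the entire tree matters. One must decide which terminals supply the randomness, and in what amounts. The question of how much communication a key requires was raised in \cite[Section VI]{cn}.

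For two terminals, Tyagi \cite{tyagi} characterized the communication needed for a key of maximum rate, and Liu, Cuff and Verd\'u \cite{lcv} the full tradeoff. Both characterizations use one auxiliary rv per round. For a Gaussian pair, the one-way tradeoff is explicit \cite{wo}, and interaction does not improve its slope at rate zero \cite{hlps}. For more terminals there are general bounds \cite{mks,cmkz,chan-hyper}, and exact solutions for sources assembled from independent rvs that subsets of terminals observe without noise \cite{cmkz,lamination,chan-hyper}. The work closest to our model is that of Vatedka and Kashyap \cite{vk}, who gave a noninteractive lattice scheme for a Gaussian MCT under constraints on quantization rates. They noted that it can fall short of \eqref{eq:si} already for a chain of four terminals. To our knowledge, the tradeoff has not been determined for such a chain.

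We make three contributions. First, for an arbitrary MCT, we find the least total rate at which all terminals can learn prescribed functions of one another's observations. It is the largest of the two-terminal rates across the edges.

Second, we prove an extremal inequality for a Gaussian MCT that applies to the transcript of any protocol, with any blocklength and any number of rounds. For two terminals, its forerunners are the inequality of \cite{hlps} and Courtade's strong entropy power inequality \cite{courtade}. The new difficulty is that an optimal scheme usually draws no randomness from some interior terminals. Bounds for single edges cannot show that these terminals have nothing to add, and inequalities that span whole subtrees are needed.

Third, we combine these results to obtain the tradeoff between key rate and communication rate. It is exact in the cases listed in the abstract, for any number of terminals. For the remaining trees we prove an approximation, and exactness is left open.

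Section \ref{sec:prelim} sets up the model. Section \ref{sec:prop} presents the coding theorem and the extremal inequality, and Section \ref{sec:main} the tradeoff. Section \ref{sec:closing} discusses what remains open. Three longer proofs are placed in appendices.

\section{Preliminaries}\label{sec:prelim}
Let $\cG=(\cM,\cE)$ be a tree with $\cM=\{1,\ldots,m\}$, and write $X_S=(X_v,v\in S)$. Following \cite{bn}, for $(i,j)\in\cE$ we denote by $\cB(i\leftarrow j)$ the component containing $i$ after that edge is deleted. Logarithms are natural, and $\preceq$ is the positive semidefinite order.

We say that $X_\cM$ is an MCT if $X_A$ and $X_B$ are conditionally independent given $X_S$ whenever $S$ separates $A$ from $B$ in $\cG$. For finite alphabets, this global property is equivalent to the usual edgewise one \cite{bn}. It holds for every density that is a product of factors indexed by vertices and edges.

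A \emph{Gaussian MCT} is a centered Gaussian vector that is an MCT and whose edge correlation coefficients satisfy $0<|\rho_e|<1$. The correlation coefficient $\rho_{uv}$ of $X_u$ and $X_v$ is then the product of the $\rho_e$ along the path from $u$ to $v$. The nonzero off-diagonal entries of the inverse covariance matrix lie exactly on the edges. We write $\rho_{v,e}$ for $\rho_{vw}$, where $w$ is the endpoint of $e$ \emph{farther} from $v$. Our source is a Gaussian MCT with unit variances and covariance matrix $\Sigma_0$. Let $s_e=\rho_e^2$, with extreme values $s_{\min}$ and $s_{\max}$, and let $\SI$ denote the right side of \eqref{eq:si}.

\begin{definition}[Communication cost]
Terminal $v$ observes $X_v^n$ and has private randomness $\omega_v$. The communication $F=(F_1,\ldots,F_r)$ has any finite number of rounds. The message $F_k$ lies in a finite set $\mathcal F_k$, and is a function of the earlier messages and of $(X_v^n,\omega_v)$ for a prescribed terminal $v$. Each terminal then computes a key $\kappa_v$ in a finite set $\mathcal K$. A pair $(K,R)$ is \emph{achievable} if there are such protocols for which, as $n\to\infty$,
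\begin{enumerate}
\item $\Pr(\kappa_1=\cdots=\kappa_m)\to1$;
\item the variational distance between $P_{\kappa_1F}$ and $\mathrm{unif}(\mathcal K)\times P_F$ tends to $0$;
\item $\liminf\frac1n\log|\mathcal K|\ge K$ and $\limsup\frac1n\sum_k\log|\mathcal F_k|\le R$.
\end{enumerate}
The \emph{communication cost} $R(K)$ is the infimum of $R$ over achievable pairs $(K,R)$. If only the terminals in $A\subseteq\cM$ must compute the key, while all may communicate, the cost is denoted by $R_A(K)$.
\end{definition}

For $t\in[0,\infty)^\cM$, let $U=(U_v,v\in\cM)$ with $U_v=\sqrt{t_v}X_v+Z_v$, where the $Z_v$ are independent standard Gaussian noises. Given $U$, the source is a translate of a Gaussian MCT on $\cG$ with covariance matrix
\[
\Sigma_t=(\Sigma_0^{-1}+\mathrm{diag}\,t)^{-1}.
\]
We denote its correlation coefficients by $\rho_e(t)$, $\rho_{uv}(t)$ and $\rho_{v,e}(t)$. For $e=(i,j)$, set
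\begin{align*}
L(t)&=\II(U\wedge X_\cM)=\tfrac12\log\det(I+\Sigma_0\,\mathrm{diag}\,t),\\
K_e(t)&=\II(X_i\wedge X_j)-\II(X_i\wedge X_j\,|\,U)=\tfrac12\log\frac{1-\rho_e(t)^2}{1-\rho_e^2}.
\end{align*}

\begin{definition}[Gaussian cost]
For $0<K<\SI$,
\begin{equation}\label{eq:RG}
\RG(K)=\min\{L(t)-K:\ t\ge0,\ K_e(t)\ge K\text{ for all }e\in\cE\}.
\end{equation}
Terminal $v$ is \emph{passive} under $t$ if $t_v=0$.
\end{definition}
The minimum exists, because all sufficiently large $t$ are feasible and $L$ has bounded sublevel sets. A passive terminal contributes no randomness, but it may still relay messages.

The function
\[
\phi_e(y)=-\tfrac12\log(1-s_e+s_e e^{-2y}),\qquad y\ge0,
\]
is increasing, with slope at most $s_e$. If $V$ is jointly Gaussian with the source and is independent of $X_j$ given $X_i$, then $\II(V\wedge X_j)=\phi_e(\II(V\wedge X_i))$. We also have
\begin{equation}\label{eq:Kphi}
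K_e(t)=\phi_e\big(\II(U\wedge X_i,X_j)\big).
\end{equation}
Indeed, if the inverse covariance matrix of $(X_i,X_j)$ has off-diagonal entry $b$ and determinant $\delta$, then $\II(X_i\wedge X_j)=\frac12\log(1+b^2/\delta)$. Conditioning on $U$ leaves $b$ unchanged and multiplies $\delta$ by $e^{2\II(U\wedge X_i,X_j)}$.

\begin{definition}[Rectangular rv]
A finite-valued rv $\Pi$ is \emph{rectangular} for $X_\cM^n$ if
\[
\Pr(\Pi=\pi\,|\,X_\cM^n=x)=\prod_{v\in\cM}\varphi_{v,\pi}(x_v)
\]
for measurable functions $\varphi_{v,\pi}:\mathbb R^n\to[0,1]$. We then write $y_S=\frac1n\II(\Pi\wedge X_S^n)$, and $K_e(\Pi)=y_i+y_j-y_{ij}$ for $e=(i,j)$.
\end{definition}
Given a rectangular rv, $X_\cM^n$ remains an MCT. Integrating out the branches that hang from a subtree shows that $\Pi$ is rectangular for that subtree too. The following lemma is all that our converse uses about protocols. Its proof is the standard two-terminal argument (cf.\ \cite{tyagi}), applied across each edge.

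\begin{lemma}\label{lem:red}
If $(K,R)$ is achievable and $\epsilon>0$, then for some $n$ there is a rectangular $\Pi$ with $y_\cM\le R+K+\epsilon$ and $K_e(\Pi)\ge K-\epsilon$ for all $e\in\cE$.
\end{lemma}
\begin{proof}
By shortening the key, assume that $\frac1n\log|\mathcal K|\to K$. Take $\Pi=(F,\kappa_1)$. It is rectangular, with $\varphi_{v,\pi}(x_v)$ the probability over $\omega_v$ that the outputs of terminal $v$ are consistent with $\pi$. Also $ny_\cM\le\HH(\Pi)\le n(R+K)+o(n)$.

Fix $e=(i,j)$. Let $Y$ and $Y'$ comprise the observations and private randomness on the two sides of $e$, with terminal $1$ on the side of $Y$. Given the past, each message is a function of $Y$ or of $Y'$, so conditioning on it cannot increase their mutual information. Hence
\begin{align*}
n\II(X_i\wedge X_j)=\II(Y\wedge Y')\ge\II(Y\wedge Y'|F)
&=\II(\kappa_1\wedge Y'|F)+\II(Y\wedge Y'|\Pi)\\
&\ge nK-o(n)+\II(X_i^n\wedge X_j^n|\Pi),
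\end{align*}
by secrecy and Fano's inequality. Finally, $nK_e(\Pi)=n\II(X_i\wedge X_j)-\II(X_i^n\wedge X_j^n|\Pi)$.
\end{proof}

\section{Two Properties of an MCT}\label{sec:prop}
The first property yields our coding scheme, and the second our converse.

\subsection{Exchange of local functions}
\begin{theorem}\label{th:exchange}
Let $X_\cM$ be an MCT with finite or Euclidean alphabets, and let $W_v$ be a finite-valued function of $X_v$ for each $v$. The infimum of the total communication rates at which every terminal can recover $W_\cM^n$, with error probability tending to $0$, equals $\max_{e\in\cE}R_e$, where
\[
R_{(i,j)}=\HH(W_{\cB(i\leftarrow j)}\,|\,X_j)+\HH(W_{\cB(j\leftarrow i)}\,|\,X_i).
\]
\end{theorem}
\begin{proof}
See Appendix \ref{app:exchange}.
\end{proof}

\begin{remark}
For finite alphabets and $W_v=X_v$, the rate is $\HH(X_\cM)-\min_{(i,j)}\II(X_i\wedge X_j)$, the omniscience rate behind \eqref{eq:si}. For general $W_v$, a terminal cannot use the other terminals' values in its messages until it has decoded them. Our protocol overcomes this by coding across blocks.
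\end{remark}

\subsection{An extremal inequality}
In this subsection $P$ is the law of $n$ i.i.d.\ copies of a Gaussian MCT with covariance matrix $\Sigma$, whose variances are arbitrary. A single vertex is allowed. Call a probability measure $Q$ \emph{regular} if
\[
\frac{dQ}{dP}(x)=\prod_{v\in\cM}f_v(x_v),
\]
where each $f_v:\mathbb R^n\to(0,\infty)$ is smooth, bounded, bounded away from zero, and has bounded derivatives of every order. With $Q_S$ and $P_S$ denoting marginals, put
\[
D_S=D(Q_S\|P_S),\qquad
\Xi=\Sigma^{-1}\Big(\big[\E_Q\langle X_u^n,X_v^n\rangle\big]_{u,v}-n\Sigma\Big)\Sigma^{-1}.
\]
Both $P$ and $Q$ are MCTs. So if two subtrees $T_1,T_2$ have only the vertex $v$ in common, then
\begin{equation}\label{eq:glue}
D_{T_1\cup T_2}=D_{T_1}+D_{T_2}-D_v.
\end{equation}

\begin{definition}[Inequality up to cross moments]
For real coefficients $w_S$, we write $\sum_Sw_SD_S\tle0$ if there is a symmetric matrix $N$ \emph{with zero diagonal} such that
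\[
\sum_Sw_SD_S\le\tfrac12\tr(N\Xi)
\]
for all $n$ and all regular $Q$. Terms may be moved across $\tle$ as usual.
\end{definition}

Ordinary inequalities are the case $N=0$. The relation is preserved by nonnegative linear combinations and by rescaling the individual $X_v$.

It also passes from a subtree $T$ to the whole tree. Indeed, $Q_T$ is regular for $P_T$, and its matrix $\Xi$ is $A\Xi A^\top$ with $A=\Sigma_{TT}^{-1}\Sigma_{T\cM}$. Column $w$ of $A$ lists the regression coefficients of $X_w$ on $X_T$, and by the Markov property it has only one nonzero entry. Thus $A^\top NA$ has zero diagonal whenever $N$ does.

The next lemma shows that the value of $N$ never has to be known.

\begin{lemma}[Transfer]\label{lem:transfer}
Fix $t\ge0$. Suppose that $\sum_Sw_SD_S\tle0$ holds for $\Sigma=\Sigma_t$. Suppose also that the partial derivative of $\sum_Sw_S\II(U\wedge X_S)$ in $t_v$ vanishes at $t$ whenever $t_v>0$. Then, for every $n$ and every $\Pi$ that is rectangular for the source,
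\[
\sum_Sw_Sy_S\le\sum_Sw_S\II(U\wedge X_S).
\]
\end{lemma}
\begin{proof}
See Appendix \ref{app:transfer}.
\end{proof}

Let $\rho_{uv}$ now refer to $\Sigma$. Call $\alpha\in[0,\infty)^\cM$ \emph{admissible} if
\begin{equation}\label{eq:adm}
\sum_{v}\alpha_v\rho_{uv}^2\le1\quad\text{for all }u\in\cM,
\end{equation}
and call $u$ \emph{tight} if equality holds there.

\begin{theorem}[Extremal inequality]\label{th:ext}
Let $\alpha$ be admissible. Suppose that every path joining two distinct vertices of degree at least $3$ contains a tight vertex, endpoints included. Then
\begin{equation}\label{eq:ext}
\sum_v\alpha_vD_v\tle D_\cM.
\end{equation}
\end{theorem}

The analytic content lies in the following special case, which is proved in Appendix \ref{app:spider}.

\begin{lemma}\label{lem:spider}
Relation \eqref{eq:ext} holds if $m\ge2$, at most one vertex has degree at least $3$, $\alpha$ is admissible and positive exactly on the leaves, and every leaf is tight.
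\end{lemma}

\begin{proof}[Proof of Theorem \ref{th:ext}]
We use induction on $m$. The case $m=1$ is clear. The admissible vectors form a bounded polytope, and $\alpha$ is a convex combination of extreme points at which its tight vertices remain tight. So we may assume that $\alpha$ is an extreme point. Then at least $m$ of the defining constraints hold with equality. Hence the support of $\alpha$ has no more elements than the set of tight vertices.

If $\alpha_l=0$ at some leaf $l$, apply the induction hypothesis to $\cM\setminus\{l\}$ and use $D_{\cM\setminus\{l\}}\le D_\cM$.

If some nonleaf vertex $v$ is tight, write $\cM=T_1\cup T_2$ for two smaller subtrees that share only $v$. For $k=1,2$, let $\alpha^{(k)}$ agree with $\alpha$ on $T_k\setminus\{v\}$, and put
\[
\alpha_v^{(k)}=\alpha_v+\sum_{u\notin T_k}\alpha_u\rho_{uv}^2.
\]
At every vertex of $T_k$ the sum in \eqref{eq:adm} is unchanged, so the induction hypothesis applies to $\alpha^{(k)}$. Tightness of $v$ gives $\alpha_v^{(1)}+\alpha_v^{(2)}=\alpha_v+1$. Adding the two relations and using \eqref{eq:glue} yields \eqref{eq:ext}.

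Otherwise every leaf is in the support and every tight vertex is a leaf. By the count above, these three sets coincide. A path between two vertices of degree at least $3$ contains no leaf, and hence no tight vertex. So there is at most one vertex of degree at least $3$, and Lemma \ref{lem:spider} applies.
\end{proof}

\section{Communication Cost for a Gaussian Markov Chain on a Tree}\label{sec:main}
A \emph{fork} is a vertex with at least three neighbors that are not leaves. A chain has no forks, and neither does a chain with any number of leaves attached to its vertices.

\begin{theorem}\label{th:main}
Let $X_\cM$ be a Gaussian MCT and let $0<K<\SI$.

(i) For every tree,
\[
\frac{\RG(K)}{1+s_{\max}}\le R(K)\le\RG(K).
\]

(ii) Suppose that, under some minimizer $t$ in \eqref{eq:RG}, no path joining two distinct forks consists entirely of passive terminals, endpoints included. Then
\[
R(K)=\RG(K).
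\]
In particular, this holds for every $K$ if $\cG$ has at most one fork.
\end{theorem}

\begin{remark}
For $m=2$, \eqref{eq:RG} is the one-way tradeoff of \cite{wo}. In general, its constraints can be met precisely when $K$ is below every edge mutual information, in agreement with \eqref{eq:si}.
\end{remark}

\begin{proof}
We prove achievability, then the exact converse, and then the lower bound in (i).

\textbf{Step 1: Achievability.} Let $t$ be a minimizer. We first replace $U$ by quantizers. The strong functional representation lemma \cite[Theorem 1]{leg} states that if $\II(X\wedge U)<\infty$, there is a $\xi$ independent of $X$ such that $U$ is a function of $(X,\xi)$, $U$ is discrete given $\xi$, and, in bits, $\II(X\wedge\xi|U)\le\log_2(\II(X\wedge U)+1)+4$.

Apply it to each pair $(X_v^l,U_v^l)$ of length-$l$ blocks, with the $\xi_v$ independent of one another and of the source. For $B,S\subseteq\cM$,
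\[
\HH(U_B^l|X_S^l,\xi_\cM)=\II(U_B^l,\xi_B\wedge X_B^l|X_S^l)
=l\,\II(U_B\wedge X_B|X_S)+\II(\xi_B\wedge X_B^l|U_B^l,X_S^l).
\]
Given $X_v^l$, the pair $(\xi_v,U_v^l)$ is independent of all the other rvs. So the last term is at most $\sum_v\II(\xi_v\wedge X_v^l|U_v^l)=O(\log l)$.

Fix $\epsilon>0$ and take $l$ large. By the law of large numbers, the averages over $\xi_\cM$ in these finitely many entropies are approximated simultaneously by averages over a finite list of values of $\xi_\cM$. Concatenate one block for each value, and merge rare quantizer outputs. This gives finite-valued functions $W_v$ of blocks of $X_v$ such that, per source symbol, each $\HH(W_B|X_S)$ is within $\epsilon$ of $\II(U_B\wedge X_B|X_S)$.

For $e=(i,j)$, the Markov property gives
\[
\II(U_{\cB(i\leftarrow j)}\wedge X_{\cB(i\leftarrow j)}|X_j)
+\II(U_{\cB(j\leftarrow i)}\wedge X_{\cB(j\leftarrow i)}|X_i)=L(t)-K_e(t)\le L(t)-K.
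\]
By Theorem \ref{th:exchange}, all terminals can therefore recover i.i.d.\ copies of $W_\cM$, of entropy rate at least $L(t)-\epsilon$, with communication rate $L(t)-K+3\epsilon$. By the leftover hash lemma (see \cite{nt}), an i.i.d.\ sequence yields a secret key at any rate below its entropy rate minus the rate of the public messages. Letting $\epsilon\to0$ along a diagonal sequence shows that $(K,L(t)-K)$ is achievable.

\textbf{Step 2: Exact converse.} Let $t$ be as in (ii), and put $\Sigma=\Sigma_t$. Since $\partial\Sigma_t/\partial t_v=-\Sigma_{\cM v}\Sigma_{v\cM}$,
\begin{equation}\label{eq:deriv}
\frac{\partial}{\partial t_v}\II(U\wedge X_S)=\tfrac12\Sigma_{vS}\Sigma_{SS}^{-1}\Sigma_{Sv}.
\end{equation}
Now $K_e(t)=\II(U\wedge X_i)+\II(U\wedge X_j)-\II(U\wedge X_i,X_j)$. Hence
\[
\frac{\partial L}{\partial t_v}=\tfrac12\Sigma_{vv},\qquad
\frac{\partial K_e}{\partial t_v}=\tfrac12\Sigma_{vv}\,\rho_{v,e}(t)^2>0.
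\]
The direction $(1,\ldots,1)$ strictly increases every $t_v$ and every $K_e$, so the Karush--Kuhn--Tucker conditions hold at $t$. That is, there are $\mu_e\ge0$, vanishing unless $K_e(t)=K$, with
\begin{equation}\label{eq:kkt}
\Lambda(v):=\sum_e\mu_e\rho_{v,e}(t)^2\le1\ \text{ for all }v,\qquad\Lambda(v)=1\ \text{ if }t_v>0.
\end{equation}
We claim that
\begin{equation}\label{eq:claim}
\sum_{e=(i,j)}\mu_e(D_i+D_j-D_{ij})\tle D_\cM.
\end{equation}

Write $\sigma_e=\rho_e(t)^2$. Theorem \ref{th:ext} for a single edge gives $D_i+D_j\tle(1+\sigma_e)D_{ij}$, which has the two equivalent forms
\begin{equation}\label{eq:two}
D_i+D_j-D_{ij}\tle\sigma_eD_{ij},\qquad
D_i+D_j-D_{ij}\tle\frac{\sigma_e}{1+\sigma_e}(D_i+D_j).
\end{equation}
Also $\mu_e\sigma_e\le1$ by \eqref{eq:kkt}. This proves the claim for $m=2$.

For $m\ge3$, let $T$ be the subtree of nonleaf vertices. If $e$ joins a leaf $l$ to $j\in T$, the first form in \eqref{eq:two} and $D_{lj}\ge D_j$ give
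\[
\mu_e(D_l+D_j-D_{lj})\tle\mu_e\sigma_eD_j+(D_{lj}-D_j).
\]
By \eqref{eq:glue}, the terms $D_{lj}-D_j$ sum to $D_\cM-D_T$. Use the second form on the edges within $T$. It then suffices to show that $\sum_{v\in T}\alpha_vD_v\tle D_T$, where
\[
\alpha_v=\sum_{e\ni v,\ e\not\subseteq T}\mu_e\sigma_e+\sum_{e\ni v,\ e\subseteq T}\frac{\mu_e\sigma_e}{1+\sigma_e}.
\]
For $u\in T$, each edge $e$ contributes exactly $\mu_e\rho_{u,e}(t)^2$ to $\sum_v\alpha_v\rho_{uv}(t)^2$, so that sum equals $\Lambda(u)$. Thus $\alpha$ is admissible on $T$, and every vertex of $T$ that is not passive is tight. The vertices of degree at least $3$ in $T$ are the forks of $\cG$. Theorem \ref{th:ext} now proves \eqref{eq:claim}.

By \eqref{eq:kkt} and \eqref{eq:claim}, Lemma \ref{lem:transfer} applies. Every rectangular $\Pi$ therefore satisfies
\begin{equation}\label{eq:lagr}
y_\cM\ge L(t)+\sum_e\mu_e\big(K_e(\Pi)-K\big).
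\end{equation}
Together with Lemma \ref{lem:red}, this gives $R(K)\ge L(t)-K$.

\textbf{Step 3: Lower bound for all trees.} First, for every rectangular $\Pi$ and every $e=(i,j)$,
\begin{equation}\label{eq:edge}
K_e(\Pi)\le\phi_e(y_{ij}).
\end{equation}
This is trivial if $y_{ij}=0$. Otherwise apply \eqref{eq:lagr} to the source $(X_i,X_j)$ with key rate $\phi_e(y_{ij})$. There $L(t)=y_{ij}$ by \eqref{eq:Kphi}, and $\mu_e>0$ by \eqref{eq:kkt}.

Now let $(K,R)$ be achievable, and take $\Pi$ from Lemma \ref{lem:red} with $\epsilon<K$. Root the tree at $1$. For a vertex $v$ with parent $p$ and edge $e=(v,p)$, put $r_v=y_{vp}-y_p\ge0$. Since $X_\cM^n$ is an MCT given $\Pi$, we have $y_\cM=y_1+\sum_{v\ne1}r_v$. By \eqref{eq:edge},
\begin{equation}\label{eq:rec}
y_v=K_e(\Pi)+r_v\le\phi_e(y_p)+(1+s_{\max})r_v.
\end{equation}

Let $[v]$ be the set of vertices on the path from $1$ to $v$. Choose a new vector $t$, working outward from the root, so that
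\[
\II(U_1\wedge X_1)=y_1,\qquad\II(U_v\wedge X_v|U_{[p]})=(1+s_{\max})r_v.
\]
Then $\II(U_{[v]}\wedge X_v)=\phi_e(\II(U_{[p]}\wedge X_p))+(1+s_{\max})r_v$. By induction and \eqref{eq:rec}, this is at least $y_v$. Consequently
\[
\II(U\wedge X_v,X_p)\ge\II(U_{[p]}\wedge X_p)+(1+s_{\max})r_v\ge y_{vp}.
\]
By \eqref{eq:Kphi} and \eqref{eq:edge}, $K_e(t)\ge K_e(\Pi)\ge K-\epsilon$ for every edge.

Conditioning on further components of $U$ can only decrease $\II(U_v\wedge X_v|U_{[p]})$. So the chain rule gives $L(t)\le y_\cM+s_{\max}(y_\cM-y_1)$. Also $y_1\ge K_e(\Pi)\ge K-\epsilon$ for an edge $e$ at the root. It follows that
\[
L(t)\le K-\epsilon+(1+s_{\max})(R+2\epsilon).
\]
As $\epsilon\to0$, these vectors $t$ stay bounded. Any limit point is feasible in \eqref{eq:RG} and shows that $\RG(K)\le(1+s_{\max})R$.
\end{proof}

\begin{remark}\label{rem:kkt}
Step 2 uses minimality only to obtain the multipliers. Thus any feasible $t$ that has such multipliers and meets the path condition in (ii) is a minimizer.
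\end{remark}

\begin{example}
Take a chain of five terminals with $s_e=s$ on every edge, and put $d=1-(1-e^{-2K})/s$. Choose $t=(0,\tau,0,\tau,0)$ so that $X_2$ and $X_4$ have conditional variance $d$. By \eqref{eq:Kphi}, $K_e(t)=K$ on the outer edges and $K_e(t)\ge K$ on the inner ones.

With $a=\rho_{23}(t)^2$ and $b=\rho_{12}(t)^2$, put the multiplier $1/(b(1+a^2))$ on each outer edge. Then $\Lambda(2)=1$, $\Lambda(3)=2a/(1+a^2)$ and $\Lambda(1)=(1+ba^2)/(1+a^2)$. So \eqref{eq:kkt} holds, and Remark \ref{rem:kkt} applies. Evaluating $L(t)$ for the pair $(X_2,X_4)$ gives
\[
R(K)=\frac12\log\frac{1-s^2+\sqrt{(1-s^2)^2+4s^2d^2}}{2d^2}-K.
\]
The middle terminal is passive at every rate, although it is the one nearest to all the others.
\end{example}

The path condition can be verified in advance for trees with any number of forks.

\begin{corollary}\label{cor:shape}
Let $\cG$ be any tree, with maximum degree $\Delta$.

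(a) If $2(\Delta-1)s_{\max}^2<s_{\min}$, then $R(K)=\RG(K)$ for all $0<K<\SI$. For a common edge correlation $\rho$, the condition reads $2(\Delta-1)\rho^2<1$.

(b) If all $s_e$ are equal, then $R(K)=\RG(K)$ for all $K<\SI$ sufficiently close to $\SI$.
\end{corollary}
\begin{proof}
We may assume that $\Delta\ge3$. It suffices to show that no two adjacent terminals are passive under a minimizer $t$.

(a) Let $\psi(y)=1-e^{-2y}$. This function is increasing and subadditive, and $\psi(\phi_e(y))=s_e\psi(y)$. Put $\gamma_S=\psi(\II(U\wedge X_S))$ and $\gamma=\max_v\gamma_v>0$. The hypothesis implies $\Delta s_{\max}<1$. Also $\rho_e(t)^2\le s_e$, since $K_e(t)\ge0$.

Suppose that $t_v>0$. If $\mu_e=0$ on all edges at $v$, then $\Lambda(v)\le s_{\max}\sum_{(v,j)\in\cE}\Lambda(j)<1$, contrary to \eqref{eq:kkt}. So $K_e(t)=K$ for some edge at $v$, and \eqref{eq:Kphi} gives $\gamma_v\le\psi(K)/s_{\min}$.

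Next let $S$ be a connected set of passive terminals, with $k$ boundary edges $e=(w,j)$, where $w\in S$ and $j\notin S$. The blocks $U_{\cB(j\leftarrow w)}$ are conditionally independent given $X_S$. Hence $\II(U\wedge X_S)\le\sum_e\phi_e(\II(U\wedge X_j))$, and so $\gamma_S\le ks_{\max}\gamma$.

For a single passive terminal this bound is less than $\gamma$. Therefore $\gamma\le\psi(K)/s_{\min}$. For an edge $e$ with both endpoints passive, we would then have
\[
\psi(K)\le\psi(K_e(t))=s_e\gamma_e\le2(\Delta-1)s_{\max}^2\,\psi(K)/s_{\min}<\psi(K),
\]
which is impossible.

(b) If both endpoints of $e=(i,j)$ are passive, then by \eqref{eq:Kphi},
\[
K\le K_e(t)\le\phi_e\big(\II(X_{\cM\setminus\{i,j\}}\wedge X_i,X_j)\big).
\]
The right side is a constant smaller than $\SI$.
\end{proof}

\begin{corollary}[Helpers]
Let $|A|\ge2$, and let $\cG_A$ be the smallest subtree containing $A$. Theorem \ref{th:main} holds for $R_A(K)$, with $\RG$, $\SI$, $s_{\max}$ and forks all referring to $\cG_A$. In particular, if $|A|\le3$, then $R_A(K)$ equals the Gaussian cost of $\cG_A$ for every Gaussian MCT.
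\end{corollary}
\begin{proof}
For achievability, use only the terminals of $\cG_A$. For the converse, label the terminals so that $1\in A$. Every edge of $\cG_A$ has a terminal of $A$ on each side, so the proof of Lemma \ref{lem:red} applies to it. The resulting $\Pi$ is rectangular for $\cG_A$, and Steps 2 and 3 apply on that subtree. A tree with at most three leaves has at most one fork.
\end{proof}

At low rates, the minimum over edges in \eqref{eq:si} is replaced by the value of a game between a terminal and an edge.

\begin{corollary}
If $\cG$ has at most one fork, or the hypothesis of Corollary \ref{cor:shape}(a) holds, then
\[
\lim_{K\to0}\frac{K}{K+R(K)}=\max_\lambda\ \min_{e\in\cE}\ \sum_v\lambda_v\rho_{v,e}^2,
\]
where $\lambda$ ranges over probability vectors on $\cM$.
\end{corollary}
\begin{proof}
Minimizers in \eqref{eq:RG} tend to $0$ with $K$. By \eqref{eq:deriv}, $L(t)=\frac12\sum_vt_v+O(|t|^2)$ and $K_e(t)=\frac12\sum_vt_v\rho_{v,e}^2+O(|t|^2)$.
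\end{proof}

\section{Closing Remarks}\label{sec:closing}
Theorem \ref{th:main} shows what becomes of \eqref{eq:si} when communication has a price. To obtain a key of rate $K$, the terminals agree on a description of the source that accounts for $K$ nats of the mutual information across \emph{every} edge. They pay for the description, less the key. In the exact cases, separate Gaussian quantizers provide the best description, and interaction serves only to deliver it.

We have not proved that $R(K)=\RG(K)$ for every Gaussian MCT. The unsettled case is that of two forks joined by a path of passive terminals, for which we have only Theorem \ref{th:main}(i). The sole missing ingredient is Lemma \ref{lem:spider} without its restriction on degrees. With that extension, the induction for Theorem \ref{th:ext} and the proof of Theorem \ref{th:main} would cover all trees.

Theorem \ref{th:exchange} and Lemma \ref{lem:red} do not rely on Gaussianity. It would be of interest to know for which finite-alphabet MCTs, such as the binary symmetric one in \cite{bn}, they too lead to matching bounds.

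\appendices
\section{Proof of Theorem \ref{th:exchange}}\label{app:exchange}
For the converse, take $Y,Y'$ as in the proof of Lemma \ref{lem:red}. Interactive communication satisfies $\HH(F)\ge\HH(F|Y')+\HH(F|Y)$, as is seen message by message. By Fano's inequality and the Markov property, the right side is at least $nR_e-o(n)$.

For achievability, we combine a binning pass toward one edge, of the kind used for computation over rooted trees \cite{st}, with backward decoding \cite{wvdm}.

Let $(i^*,j^*)$ attain $R^*=\max_eR_e$. Let $p(v)$ be the neighbor of $v$ in the direction of this edge, with $p(i^*)=j^*$ and $p(j^*)=i^*$. The other neighbors of $v$ are its children. Put
\[
T_v=\cB(v\leftarrow p(v)),\qquad\ell_v=\HH(W_{T_v}|X_{p(v)}),\qquad r_v=\ell_v-\sum_{d\text{ child of }v}\ell_d,
\]
and $r(S)=\sum_{v\in S}r_v$. Then $r(\cM)=R^*$.

For a connected set $S$, let $\partial S$ consist of the children of its vertices that lie outside it, and let $S\dn=\bigcup_{d\in\partial S}T_d$. By the Markov property,
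\begin{equation}\label{eq:hang}
\HH(W_{S\dn}|X_{\cM\setminus S\dn})=\sum_{d\in\partial S}\ell_d,
\end{equation}
and likewise for any subfamily of these $T_d$. Taking $S=\{v\}$ shows that $r_v\ge0$. We need two further bounds for connected $S$:
\begin{align}
\HH(W_{T_v}|W_{S\dn},X_{p(v)})&\le r(S)&&\text{if }v\in S\subseteq T_v,\label{eq:up}\\
\HH(W_\cM|W_{S\dn},X_c)&\le r(S)&&\text{if }i^*,j^*\in S\text{ and }c\in S\cup\partial S.\label{eq:down}
\end{align}
In \eqref{eq:up} we have $r(S)=\ell_v-\sum_{d\in\partial S}\ell_d$, so the bound follows from \eqref{eq:hang}.

In \eqref{eq:down} we have $r(S)=R^*-\sum_{d\in\partial S}\ell_d$. If $c\in S$, take any edge $e=(c,j)$. Data processing gives $\HH(W_{\cB(c\leftarrow j)}|X_c)\le\HH(W_{\cB(c\leftarrow j)}|X_j)$. Hence $\HH(W_\cM|X_c)\le R_e\le R^*$, and \eqref{eq:hang} applies again. If $c\in\partial S$, the left side of \eqref{eq:down} is at most
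\[
\HH(W_{\cM\setminus T_c}|X_c)-\HH(W_{S\dn\setminus T_c}|X_c)\le(R^*-\ell_c)-\sum_{d\in\partial S\setminus\{c\}}\ell_d=r(S).
\]

\textbf{Step 1: Toward the root edge.} Fix $\epsilon>0$. Let $F_v$ be the value at $W_{T_v}^n$ of a uniformly random function into a cyclic group $\mathcal Z_v$ of order $\lceil e^{n(r_v+\epsilon)}\rceil$. The functions are independent. Terminal $v$ broadcasts $F_v$ after decoding $W_{T_d}^n$ for each of its children $d$.

Terminal $p(v)$ calls a sequence $w$ a candidate for $W_{T_v}^n$ if
\[
\Pr(w\,|\,w_{S\dn},X_{p(v)}^n)\ge e^{-n(r(S)+\epsilon/2)}
\]
for all $S$ in \eqref{eq:up}, the probability being computed under the source law. It looks for a candidate that matches all $F_u$, $u\in T_v$. By \eqref{eq:up} and the law of large numbers, the true sequence is a candidate with probability tending to $1$.

A false candidate determines the set $S=\{u\in T_v:w_{T_u}\ne W_{T_u}^n\}$. This set is connected and contains $v$, and $w$ is correct on $S\dn$. There are at most $e^{n(r(S)+\epsilon/2)}$ such candidates for each $S$. Each matches the hashes with probability at most $e^{-n(r(S)+\epsilon)}$. Thus decoding succeeds with probability tending to $1$, and both $i^*$ and $j^*$ learn $W_\cM^n$.

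The same count yields a list. Let $T$ be connected with $i^*,j^*\in T$, and let $c\in\partial T$. Terminal $c$ lists the sequences $w$ that match $F_u$ for all $u\notin T$ and satisfy
\[
\Pr(w\,|\,w_{S\dn},X_c^n)\ge e^{-n(r(S)+\epsilon/2)}\quad\text{for all connected }S\supseteq T.
\]
By \eqref{eq:down}, the list contains $W_\cM^n$ with probability tending to $1$. Classifying $w$ by $S=T\cup\{u\notin T:w_{T_u}\ne W_{T_u}^n\}$ bounds its expected size by $2^me^{n(r(T)+\epsilon/2)}$. Therefore an independent random hash of $W_\cM^n$ into $\prod_{v\in T}\mathcal Z_v$ would enable $c$ to decode. The next step delivers this hash at almost no cost.

\textbf{Step 2: Away from the root edge.} Consider protocols that act on a fixed number of blocks of length $n$. Call such a protocol \emph{complete for $T$} if it has the following properties.
\begin{itemize}
\item For each block, every terminal $v$ sends one element of $\mathcal Z_v$. A terminal $v\notin T$ sends $F_v$, computed as in Step 1 from its own observation and its descendants' messages.
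\item Any other messages, called overhead, are sent by $i^*$.
\item With probability tending to $1$, the terminals in $T$ recover $W_\cM^n$ in all blocks, and all messages equal fixed functions of these sequences.
\end{itemize}
Step 1 is complete for $\{i^*,j^*\}$, with no overhead.

Given a protocol complete for $T$, run it $b$ times in succession on fresh data. In every run after the first, each $v\in T$ adds a pad to its element for each block. The pad is a new, independent random hash into $\mathcal Z_v$ of the sequence $W_\cM^n$ in the corresponding block of the preceding run. All terminals in $T$ know the pads and subtract them. Terminals outside $T$ do not need the padded messages in order to transmit. After the last run, $i^*$ broadcasts the sequences $W_\cM^n$ of that run in full.

A terminal $c\in\partial T$ now works backward. From the sequences of one run it computes the unpadded messages of that run, and hence the pads. By Step 1, the pads single out the sequences of the preceding run from its lists. The new protocol is thus complete for $T\cup\partial T$. Its overhead rate has grown by at most $b^{-1}\log|\mathcal W|$, where $\mathcal W$ is the alphabet of $W_\cM$.

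After fewer than $m$ such extensions, the protocol is complete for $\cM$. Its rate is at most $R^*+m\epsilon+mb^{-1}\log|\mathcal W|+o(1)$. The number of blocks does not depend on $n$, so the error probability tends to $0$ for suitable fixed hash functions. Since $\epsilon$ and $b$ are arbitrary, the theorem follows. \hfill\qed

\section{Proof of Lemma \ref{lem:transfer}}\label{app:transfer}
Let $\Sigma=\Sigma_t$, and define
\[
\Omega_S=\Sigma_{\cM S}\Sigma_{SS}^{-1}\Sigma_{S\cM},\qquad\Omega=\sum_Sw_S\Omega_S.
\]
With $h$ denoting differential entropy, $D_S=h(P_S)-h(Q_S)+\frac12\tr(\Omega_S\Xi)$. So the hypothesis says that every regular $Q$ satisfies
\begin{equation}\label{eq:ent}
\sum_Sw_S\big[h(P_S)-h(Q_S)\big]\le\tfrac12\tr\big((N-\Omega)\Xi\big).
\end{equation}

We first extend \eqref{eq:ent} to measurable factors $0\le f_v\le\bar f_v$. Here the $\bar f_v\ge1$ are smooth, and $\prod_v\bar f_v$ times the density of $P$ is bounded by a multiple of $e^{-c|x|^2}$ for some $c>0$. Replace $f_v$ by $\chi_{v,k}\bar f_v+1/k$, where the $\chi_{v,k}$ are smooth, compactly supported and $[0,1]$-valued, and converge almost everywhere to $f_v/\bar f_v$. After normalization this gives regular measures. Their joint and marginal densities converge almost everywhere under common Gaussian bounds. Both sides of \eqref{eq:ent} then converge by dominated convergence.

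Apply the extension to the translate of $P$ by $\Sigma\zeta$ in the first of the $n$ samples, where $\zeta\in\mathbb R^\cM$. Its factors are exponentials of linear functions. The left side of \eqref{eq:ent} is zero and $\Xi=\zeta\zeta^\top$. Hence $N-\Omega\succeq0$.

If $t_v>0$, then $\Omega_{vv}=0$ by \eqref{eq:deriv} and the hypothesis on derivatives. Also $N_{vv}=0$. So row $v$ and column $v$ of the positive semidefinite matrix $N-\Omega$ vanish. In other words, with $\mathsf T=\mathrm{diag}\,t$,
\begin{equation}\label{eq:null}
(N-\Omega)\mathsf T=0.
\end{equation}

Next let $Q$ be the law of the source $X_\cM^n$ given $\Pi=\pi$. Its factors are proportional to $\varphi_{v,\pi}(x_v)e^{t_v|x_v|^2/2}$, so the extension covers it. Average \eqref{eq:ent} over $\pi$. The left side becomes $n\sum_Sw_S[y_S-\II(U\wedge X_S)]$. The average of $\Xi$ is
\[
n\Sigma^{-1}(\Sigma_0-\Sigma)\Sigma^{-1}=n(\mathsf T+\mathsf T\Sigma_0\mathsf T).
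\]
By \eqref{eq:null}, the right side averages to zero. \hfill\qed

\section{Proof of Lemma \ref{lem:spider}}\label{app:spider}
We use Gaussian interpolation, in the manner of heat-flow proofs of Brascamp--Lieb inequalities \cite{bcct,cce}. Parts (a) and (b) of the next lemma are forms of de Bruijn's identity and of data processing for Fisher information (cf.\ \cite{pv}). Part (c) plays the role that conditional independence given a remote source plays in Gaussian source coding \cite{wtv,wcw}.

Fix a regular $Q$ and let $g=dQ/dP$. For $0\preceq\Gamma\preceq\Sigma$, let $Y$ and $Z$ be independent, each consisting of $n$ i.i.d.\ centered Gaussian vectors, with covariance matrices $\Sigma-\Gamma$ and $\Gamma$, respectively. Define $g_\Gamma(y)=\E g(y+Z)$ and
\[
\Psi(\Gamma)=\E\big[(g_\Gamma\log g_\Gamma)(Y)\big],\qquad
\Theta(\Gamma)_{uv}=\E\Big[\frac{\langle\nabla_ug_\Gamma,\nabla_vg_\Gamma\rangle}{g_\Gamma}(Y)\Big],
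\]
where $\nabla_v$ is the gradient in $y_v\in\mathbb R^n$. Then $\Psi(0)=D_\cM$ and $\Psi(\Sigma)=0$. If $\Gamma$ is the conditional covariance matrix of $X_\cM$ given $X_a$, then $\Psi(\Gamma)=D_a$.

\begin{lemma}\label{lem:calc}
(a) $\Psi$ is continuous, and $\frac{d}{d\tau}\Psi(\Gamma)=-\frac12\tr(\Theta(\Gamma)\dot\Gamma)$ along every continuously differentiable curve $\Gamma(\tau)$ in its domain.

(b) If $\Gamma\preceq\Gamma'$, then $\Theta(\Gamma)\succeq\Theta(\Gamma')\succeq0$.

(c) If $O\subseteq\cM$ and $\Gamma_{uv}=0$ for all $u\in O$, $v\notin O$, then $\Theta(\Gamma)_{uv}=\Xi_{uv}$ for all such $u,v$.
\end{lemma}
\begin{proof}
(a) Put $\Delta_{uv}=\langle\nabla_u,\nabla_v\rangle$. For smooth $f$ with bounded derivatives, $\frac d{d\tau}\E f(Z)=\frac12\sum_{u,v}\dot\Gamma_{uv}\E\Delta_{uv}f(Z)$, including at singular covariance matrices. Apply this to both $Z$ and $Y$. The derivative of $\Psi$ is
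\[
\tfrac12\sum_{u,v}\dot\Gamma_{uv}\,\E\big[(1+\log g_\Gamma)\Delta_{uv}g_\Gamma-\Delta_{uv}(g_\Gamma\log g_\Gamma)\big]=-\tfrac12\tr(\Theta\dot\Gamma).
\]

(b) We have $\zeta^\top\Theta(\Gamma)\zeta=\E[|\sum_v\zeta_v\nabla_vg_\Gamma|^2/g_\Gamma]$. Passing to $\Gamma'$ replaces $g_\Gamma(Y)$ and its gradients by conditional expectations. Apply Jensen's inequality to the convex function $(z,r)\mapsto|z|^2/r$.

(c) Since $g$ is a product and $Z_O$ is independent of $Z_{\cM\setminus O}$, the function $g_\Gamma$ is a function of $y_O$ times a function of $y_{\cM\setminus O}$. Hence $\Theta_{uv}=\E\Delta_{uv}g_\Gamma(Y)=\E_P\Delta_{uv}g$. Two integrations by parts show that this equals $\Xi_{uv}$.
\end{proof}

\textbf{Step 1: Coordinates.} Let the center $o$ be the vertex of degree at least $3$, or any nonleaf vertex if there is none. If $m=2$, instead insert a fictitious Gaussian rv $X_o$ in the middle of the edge, with squared correlation $|\rho_{12}|$ to each endpoint. It is not included in $\cM$.

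The tree consists of legs running from $o$ to the leaves. We index the legs by their leaves $a,b,\ldots$. After rescaling the rvs,
\[
X_v=X_o+\mathsf B_a(\theta_v)\quad\text{for $v$ on leg $a$},
\]
where $X_o$ is standard Gaussian, the $\mathsf B_a$ are independent Brownian motions, and $\rho_{ov}^2=1/(1+\theta_v)$. Define
\[
s_a=\frac1{1+\theta_a},\qquad p_a=\alpha_as_a,\qquad q_a=\sum_{b\ne a}p_b,\qquad
\nu=1-\sum_ap_a,\qquad\lambda_a=\frac{\nu}{2p_a}.
\]
Admissibility at $o$ gives $\nu\ge0$. If $m=2$, then $\alpha_1=\alpha_2=1/(1+\rho_{12}^2)$, and $\nu\ge0$ holds directly. Tightness of leaf $a$ gives
\begin{equation}\label{eq:tight}
1-\alpha_a=s_aq_a,\qquad\text{and hence}\qquad\nu=(1-s_a)(\alpha_a-q_a).
\end{equation}
In particular, $0\le\lambda_a\le\theta_a/2$.

\textbf{Step 2: Curves.} For $0<\tau\le1$, let $O_a$ be the set of vertices $v$ on leg $a$ with $\theta_v>\tau\theta_a$. Let $\one_a$ be its indicator vector, and let $\one$ be the all-ones vector. For $u,v$ on the same leg $a$, put
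\[
\Gamma^*_{uv}=(1-\lambda_a/\theta_a)\big(\min\{\theta_u,\theta_v\}-\tau\theta_a\big)^+,\qquad
C_{uv}=\tau+\min\{\theta_u,\theta_v,\tau\theta_a\}.
\]
For all other pairs, put $\Gamma^*_{uv}=0$ and $C_{uv}=\tau$. Both matrices are covariance matrices. Let $c_a$ be column $a$ of $C$, and note that $C_{aa}=\tau/s_a$. Define
\[
\Gamma^0=\Gamma^*+C,\qquad\Gamma^a=\Gamma^*+C-s_ac_ac_a^\top/\tau.
\]

The matrix $\Gamma^a-\Gamma^*$ is the conditional covariance matrix, given coordinate $a$, of a Gaussian vector with covariance matrix $C$. In that vector, all coordinates in $O_a$ equal coordinate $a$. Therefore
\begin{equation}\label{eq:order}
0\preceq\Gamma^*\preceq\Gamma^a\preceq\Gamma^0,\qquad
\Gamma^a_{uv}=0\ \text{ for }u\in O_a,\ v\notin O_a.
\end{equation}
The curves are continuous and piecewise smooth, with
\[
\dot\Gamma^*=-\sum_a(\theta_a-\lambda_a)\one_a\one_a^\top,\qquad
\dot\Gamma^0=B:=\one\one^\top+\sum_a\lambda_a\one_a\one_a^\top.
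\]
Since $\Gamma^0(1)=\Sigma$ and $B\succeq0$, all of them lie in the domain of $\Psi$. Let $d_a=\dot c_a=\one+\theta_a\one_a$. The derivative of $c_ac_a^\top/\tau$ is $d_ad_a^\top-(c_a/\tau-d_a)(c_a/\tau-d_a)^\top$. Hence
\[
\dot\Gamma^a\succeq B-s_ad_ad_a^\top.
\]

With $\bar\alpha=\sum_a\alpha_a$, set
\[
\Phi(\tau)=\sum_a\alpha_a\Psi(\Gamma^a)-(\bar\alpha-1)\Psi(\Gamma^0)-\Psi(\Gamma^*).
\]
Then $\Phi(1)=\sum_a\alpha_aD_a-D_\cM$. As $\tau\to0$ we have $C\to0$, so all the curves share one limit and $\Phi(\tau)\to0$. Lemma \ref{lem:calc}(a),(b) and \eqref{eq:order} give
\begin{equation}\label{eq:Phi}
-2\dot\Phi\ge\sum_a\tr\big(\Theta(\Gamma^a)A_a\big)-(\bar\alpha-1)\tr\big(\Theta(\Gamma^0)B\big),
\end{equation}
where $A_a=\alpha_a(B-s_ad_ad_a^\top)+(\theta_a-\lambda_a)\one_a\one_a^\top$.

\textbf{Step 3: Completing squares.} Identify a symmetric matrix with its quadratic form in $\zeta\in\mathbb R^\cM$. Write $z=\one^\top\zeta$, $\beta_a=\one_a^\top\zeta$ and $\eta_a=z-\beta_a$. Since $d_a^\top\zeta=\eta_a+\beta_a/s_a$,
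\[
A_a=\alpha_a\Big[(1-s_a)\eta_a^2+\sum_{b\ne a}\lambda_b\beta_b^2\Big]+(1-\alpha_a)(\theta_a-\lambda_a)\beta_a^2.
\]
Compare this with the positive semidefinite form
\[
\tilde A_a=\alpha_a\Big[(1-s_a)\Big(\eta_a+\frac{q_a}{\alpha_a}\beta_a\Big)^2+\sum_{b\ne a}\lambda_b\Big(\beta_b+\frac{p_b}{\alpha_a}\beta_a\Big)^2\Big].
\]
By \eqref{eq:tight}, the coefficient of $\beta_a^2$ in both expressions is $q_a\big(1-s_a-\nu/(2\alpha_a)\big)$. So
\[
N_a:=\tilde A_a-A_a=\beta_a\Big[2(1-s_a)q_a\eta_a+\nu\sum_{b\ne a}\beta_b\Big].
\]
This form contains only products of a coordinate in $O_a$ with a coordinate outside $O_a$. In particular, $N_a$ has zero diagonal. By Lemma \ref{lem:calc}(c),(b) and \eqref{eq:order},
\begin{equation}\label{eq:swap}
\tr\big(\Theta(\Gamma^a)A_a\big)=\tr\big(\Theta(\Gamma^a)\tilde A_a\big)-\tr(N_a\Xi)
\ge\tr\big(\Theta(\Gamma^0)\tilde A_a\big)-\tr(N_a\Xi).
\end{equation}

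The proof is completed by the identity
\begin{equation}\label{eq:sos}
\sum_a\tilde A_a-(\bar\alpha-1)B=\nu\Big(z-\sum_a\beta_a\Big)^2.
\end{equation}
To verify it, use \eqref{eq:tight} to expand
\[
\tilde A_a=(\alpha_a-p_a)z^2-2\nu z\beta_a+\nu\Big(1-\frac{q_a}{2\alpha_a}\Big)\beta_a^2
+\sum_{b\ne a}\big(\alpha_a\lambda_b\beta_b^2+\nu\beta_a\beta_b\big).
\]
On the left side of \eqref{eq:sos}, the coefficients of $z^2$, $z\beta_a$ and $\beta_a\beta_b$ for $a\ne b$ are then $\nu$, $-2\nu$ and $2\nu$. The coefficient of $\beta_a^2$ is
\[
\nu-\frac{\nu q_a}{2\alpha_a}+(1-\alpha_a)\lambda_a=\nu,
\]
again by \eqref{eq:tight}.

Since $\nu\ge0$ and $\Theta(\Gamma^0)\succeq0$, relations \eqref{eq:Phi}--\eqref{eq:sos} give $\dot\Phi\le\frac12\sum_a\tr(N_a\Xi)$. Integrating over $(0,1]$,
\[
\sum_a\alpha_aD_a-D_\cM\le\tfrac12\tr(N\Xi),\qquad N=\int_0^1\sum_aN_a\,d\tau.
\]
The integrand is piecewise constant, has zero diagonal, and depends on neither $n$ nor $Q$. This proves the lemma. \hfill\qed

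\begin{thebibliography}{99}
\bibitem{cn} I. Csisz\'ar and P. Narayan, ``Secrecy capacities for multiple terminals,'' \emph{IEEE Trans. Inf. Theory}, vol. 50, no. 12, 2004.
\bibitem{chan-mmi} C. Chan, A. Al-Bashabsheh, J. B. Ebrahimi, T. Kaced, and T. Liu, ``Multivariate mutual information inspired by secret-key agreement,'' \emph{Proc. IEEE}, vol. 103, no. 10, 2015.
\bibitem{bn} S. Bhattacharya and P. Narayan, ``Shared information for a Markov chain on a tree,'' arXiv:2307.15844, 2023.
\bibitem{nn} S. Nitinawarat and P. Narayan, ``Secret key generation for correlated Gaussian sources,'' \emph{IEEE Trans. Inf. Theory}, vol. 58, no. 6, 2012.
\bibitem{vk} S. Vatedka and N. Kashyap, ``A lattice coding scheme for secret key generation from Gaussian Markov tree sources,'' arXiv:1601.05868, 2016.
\bibitem{tyagi} H. Tyagi, ``Common information and secret key capacity,'' \emph{IEEE Trans. Inf. Theory}, vol. 59, no. 9, 2013.
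\bibitem{lcv} J. Liu, P. Cuff, and S. Verd\'u, ``Secret key generation with limited interaction,'' \emph{IEEE Trans. Inf. Theory}, vol. 63, no. 11, 2017.
\bibitem{wo} S. Watanabe and Y. Oohama, ``Secret key agreement from correlated Gaussian sources by rate limited public communication,'' \emph{IEICE Trans. Fundamentals}, vol. E93-A, no. 11, 2010.
\bibitem{hlps} U. Hadar, J. Liu, Y. Polyanskiy, and O. Shayevitz, ``Communication complexity of estimating correlations,'' in \emph{Proc. ACM Symp. Theory of Computing}, 2019.
\bibitem{mks} M. Mukherjee, N. Kashyap, and Y. Sankarasubramaniam, ``On the public communication needed to achieve SK capacity in the multiterminal source model,'' \emph{IEEE Trans. Inf. Theory}, vol. 62, no. 7, 2016.
\bibitem{cmkz} C. Chan, M. Mukherjee, N. Kashyap, and Q. Zhou, ``Secret key agreement under discussion rate constraints,'' in \emph{Proc. IEEE Int. Symp. Inf. Theory}, 2017.
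\bibitem{chan-hyper} C. Chan, ``Secret key agreement for hypergraphical sources with limited total discussion,'' arXiv:1910.01894, 2019.
\bibitem{lamination} C. Chan, M. Mukherjee, N. Kashyap, and Q. Zhou, ``Upper bounds via lamination on the constrained secrecy capacity of hypergraphical sources,'' arXiv:1805.01115, 2018.
\bibitem{courtade} T. A. Courtade, ``A strong entropy power inequality,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 4, 2018.
\bibitem{leg} C. T. Li and A. El Gamal, ``Strong functional representation lemma and applications to coding theorems,'' \emph{IEEE Trans. Inf. Theory}, vol. 64, no. 11, 2018.
\bibitem{nt} P. Narayan and H. Tyagi, ``Multiterminal secrecy by public discussion,'' \emph{Found. Trends Commun. Inf. Theory}, vol. 13, no. 2--3, 2016.
\bibitem{st} M. Sefidgaran and A. Tchamkerten, ``Distributed function computation over a rooted directed tree,'' arXiv:1312.3631, 2013.
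\bibitem{wvdm} F. M. J. Willems and E. C. van der Meulen, ``The discrete memoryless multiple-access channel with cribbing encoders,'' \emph{IEEE Trans. Inf. Theory}, vol. 31, no. 3, 1985.
\bibitem{bcct} J. Bennett, A. Carbery, M. Christ, and T. Tao, ``The Brascamp--Lieb inequalities: finiteness, structure and extremals,'' \emph{Geom. Funct. Anal.}, vol. 17, 2008.
\bibitem{cce} E. A. Carlen and D. Cordero-Erausquin, ``Subadditivity of the entropy and its relation to Brascamp--Lieb type inequalities,'' \emph{Geom. Funct. Anal.}, vol. 19, 2009.
\bibitem{pv} D. P. Palomar and S. Verd\'u, ``Gradient of mutual information in linear vector Gaussian channels,'' \emph{IEEE Trans. Inf. Theory}, vol. 52, no. 1, 2006.
\bibitem{wtv} A. B. Wagner, S. Tavildar, and P. Viswanath, ``Rate region of the quadratic Gaussian two-encoder source-coding problem,'' \emph{IEEE Trans. Inf. Theory}, vol. 54, no. 5, 2008.
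\bibitem{wcw} J. Wang, J. Chen, and X. Wu, ``On the sum rate of Gaussian multiterminal source coding: New proofs and results,'' \emph{IEEE Trans. Inf. Theory}, vol. 56, no. 8, 2010.
\end{thebibliography}

\end{document}
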